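\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dist}{\mathfrak{d}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{Long-horizon homing of the speed-limited optimal drift optimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the drift that minimizes $\E f(X_T)$ for a Brownian particle of diffusivity $\beta$ in $\R^d$, $d\geq2$, under the hard bound $|u|\leq M$. This problem has no Hopf--Cole formula. We determine its long-horizon behavior for continuous, possibly non-convex $f$ of polynomial growth in two situations. In the first, $M$ and $\beta$ are arbitrary, and $f$ is nonconstant and satisfies a reflection inequality across distant hyperplanes. Examples are capped coercive functions and Lipschitz perturbations of $|x|^2$. In the second, $f$ is coercive with a unique, nondegenerate global minimizer $x^*$, and $\beta/M$ is small. In both, the optimal feedback converges exponentially to full-speed motion toward a single point $a$, and the optimal process has a turnpike although there is no running cost. The value function relaxes to a constant with an explicit radial profile, at the exact rate $dM^2/((d+1)^2\beta)$. This rate does not depend on $f$: it is the spectral gap of a hydrogen atom. In the second situation $a=x^*+\mathrm{o}(\beta/M)$.
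\end{abstract}
\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $f:\R^d\to\R$ be an objective function with minimum value $f_*$, not assumed convex. Li, Li, Tadmor and Tr\'elat \cite{LLTT} construct an optimizer for $f$ by optimal control: a Brownian particle is steered so as to make $\E f(X_T)$ small, and the steering is charged quadratically. The Hopf--Cole transform gives their optimal drift in closed form. If the global minimizer $x^*$ is unique, this drift tends to $-(x-x^*)/(T-t)$ as the charge vanishes. They close by raising the problem with a hard bound on the drift, for which they expect a bang-bang feedback and to which their method does not apply.

We study that problem, namely
\begin{equation}\label{criterion}
V_M(t,x)=\inf_{|u|\leq M}\E f(X_T),\qquad X_s=x+\int_t^s u_{s'}\dd s'+\sqrt{2\beta}\,(B_s-B_t),
\end{equation}
where $u$ is progressively measurable. Throughout, $d\geq2$ and $f$ is continuous with at most polynomial growth. It is routine that $\mathbf u_M^*=-M\nabla V_M/|\nabla V_M|$ is an optimal feedback. The question is where it points.

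When $f$ is an increasing function of the distance to a given point, it is optimal to move toward that point at full speed. This goes back to Bene\v s \cite{Benes} and Ikeda and Watanabe \cite{IW}; see \cite{Miao} for recent work on threshold feedbacks for scalar diffusions. We call this motion \emph{homing}. Without symmetry, one must study the equation $\partial_\tau v=\Delta v-|\nabla v|$. Its decay for bump-shaped data, from which the particle runs away, is treated in \cite{BRV}. For the nonlinearity $|\nabla v|^q$, the large-time behavior of bounded solutions is studied in \cite{Gilding}, and asymptotic profiles for $q>1$ are obtained in \cite{BKL}. Long-horizon theorems in control, such as the ergodic results of \cite{BQR,Ichihara} and the turnpike theorem of \cite{TZ}, rely on a running cost to select a stationary regime. Problem \eqref{criterion} has no running cost, and its value function flattens to a constant. The feedback is therefore decided by an exponentially small remainder. To our knowledge, this remainder has not been identified for non-radial wells.

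To describe the results, set
\begin{gather*}
\varepsilon=\frac\beta M,\qquad \tau=\frac{M^2(T-t)}{\beta},\qquad
k=\frac1{d+1},\qquad \mu_1=\frac d{(d+1)^2},\qquad \mu_2=\frac{2(d+1)}{(d+3)^2},\\
\phi(y)=(|y|-d-1)\,e^{k|y|}.
\end{gather*}
Note that $\mu_1=k(1-k)<\mu_2<\frac14$. We prove the following.
\begin{enumerate}[label=(\roman*)]
\item \emph{A single center emerges.} Suppose that $f$ is nonconstant and does not increase when a point is reflected toward the origin across any sufficiently distant hyperplane. This allows an arbitrary landscape on a bounded set. Then, for all $M,\beta>0$, there are $c\in\R$, $A>0$ and $a\in\R^d$ such that, as $\tau\to\infty$,
$$
V_M(t,x)=c+Ae^{-\mu_1\tau}\Big(\phi\Big(\frac{x-a}\varepsilon\Big)+\mathrm O(e^{-\gamma\tau})\Big),
\qquad
\mathbf u^*_M(t,x)=-M\frac{x-a}{|x-a|}+\mathrm O(e^{-\gamma\tau})
$$
for every $\gamma<\mu_2-\mu_1$ and $x\ne a$. For large $\tau$, the function $V_M(t,\cdot)$ has exactly one critical point (Theorem \ref{main}).
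\item \emph{There is a turnpike.} Under the same assumption, away from both ends of $[0,T]$ the law of the optimal process is exponentially close to the density proportional to $e^{-M|x-a|/\beta}$.
\item \emph{The center selects the global minimizer.} Suppose instead that $f$ is coercive with a unique, nondegenerate global minimizer $x^*$, and that $\varepsilon$ is small. Then the two expansions and the turnpike hold without the reflection assumption. Moreover $a=x^*+\mathrm o(\varepsilon)$ and $c=f_*+(\Gamma+\mathrm o(1))\varepsilon^2$, where $\Gamma$ depends only on the Hessian at $x^*$ (Theorem \ref{selection}).
\end{enumerate}
We do not prove (i) for a general coercive $f$ at arbitrary $\beta/M$.

The proof of (i) uses moving planes \cite{GNN}. Reflection across distant planes controls the gradient far away, as in \cite{Jones}. Asymptotic symmetry was proved by Pol\'a\v cik \cite{Polacik} for positive solutions of parabolic equations that decay at spatial infinity. Here the object to be symmetrized changes sign, grows in space and vanishes in time, so the far field must be shown to decay faster than the solution does. The gap comes from an attractive Coulomb potential hidden in the equation when $d\geq2$. We exploit it through an invariant cone, in the spirit of exponential separation \cite{HP} and of non-conservative Harris theorems \cite{BCGM}.

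The profile $\phi$ comes from an exactly solvable example.

\begin{proposition}[Solvable warm-up]\label{warmup}
Let $M=\beta=1$ and take $\phi$ as terminal cost. Then the value function is $e^{-\mu_1(T-t)}\phi(x)$, and homing toward $0$ is optimal.
\end{proposition}

\begin{proof}
We have $\nabla\phi=kxe^{k|x|}$ and $\Delta\phi=k(d+k|x|)e^{k|x|}$, so $\Delta\phi-|\nabla\phi|=-\mu_1\phi$. By It\^o's formula, $e^{-\mu_1(T-s)}\phi(X_s)$ is a submartingale for every admissible control, and a martingale for $u_s=-X_s/|X_s|$.
\end{proof}

Section \ref{control_sec} sets up the control problem and analyzes the homing diffusion. Section \ref{asymp_sec} proves that the warm-up solution is stable and that it attracts all objectives of the class in (i). Section \ref{selection_sec} treats nondegenerate minimizers. Section \ref{comments_sec} discusses what remains open.

\section{Optimal control and bang-bang drift}\label{control_sec}

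\subsection{Value function and optimal feedback}

Brownian scaling reduces \eqref{criterion} to $M=\beta=1$. We have $V_M(t,x)=v(\tau,x/\varepsilon)$, where $v$ is the value function for the terminal cost $g=f(\varepsilon\,\cdot)$ and remaining time $\tau$. The corresponding equation is
\begin{equation}\label{hjb}
\partial_\tau v=\Delta v-|\nabla v|,\qquad v(0)=g.
\end{equation}
We work in these units unless $M$ is displayed. We write $r=|x|$ and $\omega=x/r$, with $\omega=0$ at the origin. For a unit vector $e$ and $l\in\R$, let $H_{e,l}=\{x\cdot e>l\}$, and let $\sigma_{e,l}$ be the reflection across its boundary.

Let $\mathcal X$ be the space of continuous functions that are $\mathrm O(e^{\theta r})$ for some $\theta<\frac12$. We use parameters and a norm
\begin{equation}\label{weight}
k<\theta<\tfrac12,\qquad \mu_2<\nu<\theta(1-\theta),\qquad
\psi=e^{\theta\sqrt{1+r^2}},\qquad \|g\|=\sup|g|/\psi.
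\end{equation}
Increasing $\theta$ weakens the norm. We always take $\theta$ close enough to $\frac12$ for the data at hand, and $\nu$ may be taken as close to $\frac14$ as we wish.

We will often meet the linear equation
\begin{equation}\label{linear}
\partial_\tau z=\Delta z+b(\tau,x)\cdot\nabla z,\qquad b\text{ Borel},\quad |b|\leq1 .
\end{equation}
For its solutions of exponential growth we use the weak and strong maximum principles, Hopf's lemma, interior estimates and the stochastic representation \cite{Krylov,Lieberman}.

\begin{lemma}\label{basic}
For $g\in\mathcal X$, equation \eqref{hjb} has a unique classical solution $v(\tau)=S_\tau g$ for which $\|v(\tau)\|+\sqrt\tau\|\nabla v(\tau)\|$ is bounded on bounded time intervals. It has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is the value function. An optimal feedback is $-n$, where $n=\nabla v/|\nabla v|$, with the convention $n=\omega$ at critical points.
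\item The difference $z=v-\tilde v$ of two solutions solves \eqref{linear}, where $-b$ is at each point a convex combination of $n$ and $\tilde n$. Moreover $\|z(\tau)\|+\sqrt\tau\|\nabla z(\tau)\|\leq C_s\|z(0)\|$ for $\tau\leq s$.
\item $S_\tau$ preserves order and convexity, and commutes with isometries and with $g\mapsto c+Ag$ for $A>0$. It preserves the inequality $g\geq g\circ\sigma_{e,l}$ on $H_{e,l}$.
\item If $g_j\to g$ locally uniformly and $\sup_j\|g_j\|<\infty$, then $S_\tau g_j\to S_\tau g$ in $C^2_{\rm loc}$ for each $\tau>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The heat semigroup satisfies the estimate in (b), and $p\mapsto|p|$ is Lipschitz. A contraction argument in Duhamel's formula gives existence, uniqueness and that estimate. Interior $L^p$ estimates make $\nabla v$ H\"older continuous, and Schauder estimates then give local $C^{2,\alpha}$ bounds.

By It\^o's formula, $v(\tau-s,X_s)$ is a submartingale for every control. It is a martingale for the feedback $-n$, whose closed-loop equation has a unique strong solution \cite{Ver}. This proves (a). The linear equation in (b) follows from $|p|-|q|=\frac{p+q}{|p|+|q|}\cdot(p-q)$.

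The formula $S_\tau g(x)=\inf_u\E g(x+\int_0^\tau u_s\dd s+\sqrt2B_\tau)$ gives the first sentence of (c). It also gives locally uniform convergence in (d), which the Schauder bounds improve to $C^2_{\rm loc}$. The reflection inequality is preserved by the maximum principle for $v-v\circ\sigma_{e,l}$, which vanishes on $\partial H_{e,l}$.
\end{proof}

A drift that is nearly inward at infinity damps the far field at a rate close to $\frac14$.

\begin{lemma}\label{lyapunov}
For each $K\geq0$ there are $D$ and $C_0$ with the following property. If $|b|\leq1$ and $b\cdot\omega\leq-1+K/r$, then
$$
\Delta\psi+b\cdot\nabla\psi\leq-\nu\psi\qquad\text{for }r\geq D.
$$
Every solution of \eqref{linear} on $\R^d$, or on a half-space with zero boundary values, then satisfies
$$
|z(\tau+s)|\leq\|z(\tau)\|\,(e^{-\nu s}\psi+C_0).
$$
\end{lemma}

\begin{proof}
We have $\Delta\psi+b\cdot\nabla\psi=(\theta^2+\theta\,b\cdot\omega+\mathrm O(1/r))\psi$, which gives the first claim. Hence $\frac{\mathrm d}{\mathrm ds}\E\psi(X_s)\leq-\nu\E\psi(X_s)+C$ along the associated diffusion, which gives the second.
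\end{proof}

\subsection{The homing diffusion and the hydrogen spectrum}

Let $Y$ be the diffusion with generator $L=\Delta-\omega\cdot\nabla$, and let $P_\tau$ be its semigroup. It is reversible for the probability density $\rho\propto e^{-r}$, and
\begin{equation}\label{coulomb}
-e^{-r/2}Le^{r/2}=-\Delta-\frac{d-1}{2r}+\frac14 .
\end{equation}
We recall the spectrum of the Coulomb Hamiltonian \cite[Chapter 4]{FLW}. For $d\geq2$ and $Z>0$, the operator $-\Delta-Z/r$ has essential spectrum $[0,\infty)$, and its negative eigenvalues are $-Z^2/(2j+d-1)^2$, $j\geq0$. The first two have multiplicities $1$ and $d+1$.

Taking $Z=(d-1)/2$, the spectrum of $-L$ in $L^2(\rho)$ consists of $0$, $\mu_1$ and a subset of $[\mu_2,\infty)$. A direct computation shows that $\phi,\partial_1\phi,\dots,\partial_d\phi$ are eigenfunctions for $\mu_1$. They are orthogonal, so they span the eigenspace.

\begin{lemma}\label{spectral}
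If $\|g\|\leq1$, then
$$
\big\|P_\tau g-c-e^{-\mu_1\tau}(\alpha\phi+\xi\cdot\nabla\phi)\big\|\leq Ce^{-\mu_2\tau},
$$
where $c,\alpha\in\R$ and $\xi\in\R^d$ are the coefficients of the orthogonal projection of $g$ in $L^2(\rho)$, and $|c|+|\alpha|+|\xi|\leq C$.
\end{lemma}

\begin{proof}
Since $\theta<\frac12$, we have $\psi\in L^2(\rho)$. Since $\theta>k$, the norms $\|\phi\|$ and $\|\nabla\phi\|$ are finite. The remainder solves $\partial_\tau w=Lw$ with $\|w(0)\|\leq C$, and it is $\mathrm O(e^{-\mu_2\tau})$ in $L^2(\rho)$. By interior estimates, and by Lemma \ref{lyapunov} for $\tau\leq1$, it is $\mathrm O(e^{-\mu_2\tau})$ uniformly on $\{r\leq D\}$. Outside this ball, compare $\pm w$ with the supersolution $Ce^{-\mu_2\tau}\psi$.
\end{proof}

For $g\in\mathcal X$ bounded from below, let $g_\flat(x)=\inf_{|y|\geq|x|}g(y)$. This is the largest radial nondecreasing minorant of $g$, and it belongs to $\mathcal X$.

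\begin{lemma}\label{radial}
For $g\in\mathcal X$ we have $S_\tau g\leq P_\tau g$. If $g$ is radial and nondecreasing, so is $S_\tau g$, and $S_\tau g=P_\tau g$. If $g$ is bounded from below, then $(S_\tau g)_\flat\geq P_\tau g_\flat$.
\end{lemma}

\begin{proof}
Homing is an admissible control, which gives the first claim. A function is radial and nondecreasing exactly when $g\geq g\circ\sigma_{e,l}$ on $H_{e,l}$ for all $e$ and all $l\geq0$. This is preserved by $S_\tau$, and for such solutions \eqref{hjb} reads $\partial_\tau v=Lv$. Finally, $S_\tau g\geq S_\tau g_\flat=P_\tau g_\flat$, and the right-hand side is radial and nondecreasing.
\end{proof}

\section{Long-horizon asymptotics and turnpike}\label{asymp_sec}

\subsection{Stability of the homing regime}

Smallness of $\|g-\phi\|$ does not imply stability, because it allows a deep well far from the origin. We exclude such wells by using instead
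$$
\dist(g)=\inf\{\delta\geq0:\ \phi-\delta\psi\leq g_\flat\ \text{ and }\ g\leq\phi+\delta\psi\}\ \geq\ \|g-\phi\|.
$$
For $p=(c,A,a)\in\R\times(0,\infty)\times\R^d$, put
$$
g^{p,\tau}=A^{-1}e^{\mu_1\tau}\big(S_\tau g(a+\cdot)-c\big).
$$

\begin{definition}
A function $g\in\mathcal X$ is \emph{homing}, with parameters $p$ and center $a$, if $\dist(g^{p,\tau})\to0$ as $\tau\to\infty$ for some $\theta$ as in \eqref{weight}.
\end{definition}

The convergence then holds for all larger $\theta$, and the parameters are unique. Being homing is invariant under isometries and increasing affine changes of values, and $g$ is homing if and only if $S_sg$ is.

Every nonconstant, radial, nondecreasing $g\in\mathcal X$ is homing, with $c=\int g\rho$ and $a=0$. Indeed, Lemmas \ref{spectral} and \ref{radial} apply with $\xi=0$, and $\alpha>0$ because $g$ and the strictly increasing radial function $\phi$ have positive covariance under $\rho$.

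\begin{lemma}[Local stability]\label{local}
Let $0<\gamma<\mu_2-\mu_1$. There are $\delta_0,C>0$ such that, if $\dist(g)\leq\delta$ with $0<\delta\leq\delta_0$, then $g$ is homing and
$$
|c|+|A-1|+|a|\leq C\delta,\qquad \dist(g^{p,\tau})\leq C\delta e^{-\gamma\tau}\quad(\tau\geq0).
$$
\end{lemma}

\begin{proof}
Say that $h$ has \emph{error} $E$ if $\phi-E\leq h_\flat\leq h\leq\phi+E$. Suppose that $E$ is a nonnegative combination of $\psi$ and $1$, and that $|c|+|A-1|+|a|\leq\eta\leq\frac12$. Then
\begin{equation}\label{reparam}
h\text{ has error }E\quad\Longrightarrow\quad A^{-1}\big(h(a+\cdot)-c\big)\text{ has error }4E+C\eta(1+r)e^{kr}.
\end{equation}
For the lower bound, note that $h(a+\cdot)_\flat$ at radius $r$ is at least $h_\flat$ at radius $(r-|a|)_+$.

\emph{Step 1: a global bound.} Let $v=S_\tau g$ and $\Phi=e^{-\mu_1\tau}\phi$. By Lemmas \ref{radial} and \ref{lyapunov},
\begin{equation}\label{sandwich}
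e^{\mu_1\tau}v(\tau)\ \text{ has error }\ \delta e^{\mu_1\tau}(e^{-\nu\tau}\psi+C_0).
\end{equation}

\emph{Step 2: linearization.} Fix $s>0$ and let $w=(v-\Phi)/\delta$. Then $\|w(0)\|\leq1$, and $|\nabla w|\leq C_s\tau^{-1/2}\psi$ for $\tau\leq s$. Write \eqref{hjb} as $\partial_\tau v=Lv-F$, where $F=|\nabla v|-\omega\cdot\nabla v$. Since $\nabla\Phi$ is a positive multiple of $\omega$,
$$
0\leq\frac F\delta\leq\min\Big(2|\nabla w|,\ \frac{\delta|\nabla w|^2}{2|\nabla\Phi|}\Big)
\leq C_s\min\Big(\frac{\psi}{\sqrt\tau},\ \frac{\delta\psi^2}{\tau r}\Big).
$$
By dominated convergence,
$$
P_sw(0)-w(s)=\int_0^sP_{s-\tau}\big(F(\tau)/\delta\big)\dd\tau\longrightarrow0\qquad\text{as }\delta\to0,
$$
uniformly in $g$. The convergence is locally uniform in $x$, because both terms on the left have locally bounded gradients.

\emph{Step 3: one improvement.} Let $c_0,\alpha,\xi$ be the coefficients of $w(0)$ in Lemma \ref{spectral}. Put $p=(\delta c_0,1+\delta\alpha,-\delta\xi)$ and $h=g^{p,s}$. Step 2 and Taylor's formula give, on every ball,
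$$
|h-\phi|\leq C_1\delta e^{-(\mu_2-\mu_1)s}\psi+\mathrm o(\delta).
$$
By \eqref{reparam} and \eqref{sandwich}, for small $\delta$ the function $h$ also has error
$$
C_1\delta e^{-(\nu-\mu_1)s}\psi+C_s\delta(1+r)e^{kr}.
$$
In both estimates $C_1$ is independent of $s$.

Choose $s$ with $2C_1e^{-(\mu_2-\mu_1)s}\leq e^{-\gamma s}$, and set $\delta'=e^{-\gamma s}\delta$. Since $\theta>k$ and $\nu>\mu_2$, there is a radius $D'$, independent of $\delta$, such that $\phi-\delta'\psi\leq h_\flat\leq h\leq\phi+\delta'\psi$ for $r\geq D'$. If $\delta_0$ is small, then on $\{r\leq D'\}$ we have $|h-\phi|\leq\delta'\psi$, and $\phi-\delta'\psi$ is nondecreasing in $r$ there. Thus $h_\flat\geq\phi-\delta'\psi$ on this ball too, and $\dist(h)\leq\delta'$.

\emph{Step 4: iteration.} Repeating Step 3 produces parameters $p_j=(c_j,A_j,a_j)$, starting from $(0,1,0)$, with $\dist(g^{p_j,js})\leq\delta e^{-\gamma js}$ and
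$$
e^{\mu_1js}|c_{j+1}-c_j|+|A_{j+1}/A_j-1|+|a_{j+1}-a_j|\leq C\delta e^{-\gamma js}.
$$
They converge to some $p$. Summing these increments and using \eqref{reparam} proves the claim at the times $js$. Estimate \eqref{sandwich} covers the times in between.
\end{proof}

\begin{proposition}[Homing is an open property]\label{open}
Let $g$ be homing with parameters $p=(c,A,a)$. Let $g_j\to g$ locally uniformly with $\sup_j\|g_j\|<\infty$. Assume that, for some $\eta>0$ and all large $j$, we have $g_j\geq c+\eta$ outside a fixed ball. Then $g_j$ is homing for large $j$, with parameters $p_j\to p$. Moreover, for $0<\gamma<\mu_2-\mu_1$,
$$
\limsup_{j\to\infty}\ \sup_{\tau\geq0}\ e^{\gamma\tau}\|g_j^{p_j,\tau}-\phi\|<\infty.
$$
\end{proposition}

\begin{proof}
Fix $\delta\in(0,\delta_0]$, and note that $\phi-\delta\psi$ is bounded from above. For each $s$, outside a ball depending on $s$ but not on $j$,
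$$
c+\eta/2\leq S_sg_j\leq Ce^{-\nu s}\psi ,
$$
with $C$ independent of $s$. The upper bound follows from Lemmas \ref{radial} and \ref{lyapunov}. The lower bound holds because the $g_j$ are uniformly bounded from below and the particle moves by at most $s+\sqrt2|B_s|$.

Hence we can choose $s$ so large that $\dist(g^{p,s})\leq\delta/2$ and, outside some ball,
$$
\max(\phi-\delta\psi)\leq g_j^{p,s}\leq\phi+\delta\psi .
$$
Inside that ball, $g_j^{p,s}\to g^{p,s}$ uniformly. Therefore $\dist(g_j^{p,s})\leq\delta$ for large $j$. Lemma \ref{local} shows that $g_j$ is homing, gives the uniform bound, and yields $|p_j-p|\leq C\delta$ with $C$ independent of $s$. Since $\delta$ is arbitrary, $p_j\to p$.
\end{proof}

We next translate the homing property into the original variables.

\begin{proposition}[Value, drift and turnpike]\label{meaning}
Suppose that $f(\varepsilon\,\cdot)$ is homing with parameters $(c,A,a/\varepsilon)$, and let $0<\gamma<\mu_2-\mu_1$. Put $y=(x-a)/\varepsilon$. There is $C$, independent of $T$, $t$ and $x$, such that for $\tau\geq1$,
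\begin{align}
\big|V_M(t,x)-c-Ae^{-\mu_1\tau}\phi(y)\big|&\leq CAe^{-(\mu_1+\gamma)\tau}e^{|y|/2},\label{value}\\
\Big|\frac{\mathbf u_M^*(t,x)}M+\frac{x-a}{|x-a|}\Big|&\leq Ce^{-\gamma\tau}\,\frac{e^{|y|/2}}{|y|}.\label{drift}
\end{align}
On any given ball, $V_M(t,\cdot)$ is strictly convex for large $\tau$. Finally, let $X^*$ be the optimal process started from $x_0$ at time $0$, and let $\rho_a\propto e^{-|x-a|/\varepsilon}$. Then, for $0\leq t\leq T$,
\begin{equation}\label{turnpike}
\|\Law(X_t^*)-\rho_a\|_{\rm TV}\leq C_{x_0}\big(e^{-\mu_1M^2t/\beta}+e^{-\gamma M^2(T-t)/(2\beta)}\big).
\end{equation}
\end{proposition}

\begin{proof}
Use normalized units, with $a=0$. Lemma \ref{local}, applied to $g^{p,s}$ for a large $s$, gives $\|g^{p,\tau}-\phi\|\leq Ce^{-\gamma\tau}$. This implies \eqref{value}. By Lemma \ref{basic}(b), the same bound holds for the gradients when $\tau\geq1$. Since $|\nabla\phi|\geq kr$,
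$$
|n-\omega|\leq2\,\frac{|\nabla g^{p,\tau}-\nabla\phi|}{|\nabla\phi|}\leq Ce^{-\gamma\tau}\frac\psi r,
$$
which implies \eqref{drift}. Convexity follows from Lemma \ref{basic}(d) and $D^2\phi\geq kI_d$.

For \eqref{turnpike} we may assume $T-t\geq1$. Start $Y$ from $x_0$. By Girsanov's theorem, the relative entropy of the law of $Y$ with respect to that of $X^*$ on $[0,t]$ is
$$
\frac14\E\int_0^t|n(T-s,Y_s)-\omega(Y_s)|^2\dd s\leq C\int_0^te^{-\gamma(T-s)}\,\E\Big[\psi(Y_s)+\frac1{|Y_s|}\Big]\dd s .
$$
Here $\E\psi(Y_s)$ is bounded. So is $\E\int_j^{j+1}|Y_s|^{-1}\dd s$, by It\^o's formula and $Lr=(d-1)/r-1$. The entropy is therefore at most $Ce^{-\gamma(T-t)}$. We conclude with Pinsker's inequality and the bound $\|\Law(Y_t)-\rho\|_{\rm TV}\leq Ce^{-\mu_1t}$ from Lemma \ref{spectral}.
\end{proof}

\subsection{Emergence of the center}

We now consider objectives that are far from radial.

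\begin{assumption}\label{reflection}
The function $f$ is nonconstant, and there is $R>0$ such that $f\geq f\circ\sigma_{e,l}$ on $H_{e,l}$ for every unit vector $e$ and every $l\geq R$.
\end{assumption}

\begin{remark}[Examples]
The assumption holds for $f=\min(f_0,m)$ whenever $f_0$ is continuous and coercive and $m>\min f_0$. It also holds for $f=\frac m2|x|^2+f_0$ with $m>0$ and $f_0$ Lipschitz, for any $R>\operatorname{Lip}(f_0)/m$. Indeed, $|x|^2-|\sigma_{e,l}x|^2=2l\,|x-\sigma_{e,l}x|$ on $H_{e,l}$. The Rastrigin and Griewank functions are of this second type.
\end{remark}

Let $\mathcal B_K$ be the class of drifts with $|b|\leq1$ and $|b+\omega|\leq K/r$. The next lemma uses the Coulomb term in \eqref{coulomb} to produce decay strictly slower than $e^{-\tau/4}$.

\begin{lemma}[A slow subsolution]\label{slow}
Let $K,R>0$. There is $\mu_0<\frac14$ such that, for each unit vector $e$, some nonzero, nonnegative $\chi\in C_c^2(H_{e,R+1})$ satisfies
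$$
\Delta\chi+b\cdot\nabla\chi\geq-\mu_0\chi\qquad\text{for all }b\in\mathcal B_K .
$$
\end{lemma}

\begin{proof}
Let $w=(1-|x|^2)_+$ and $\zeta_0=w^3$. Then
$$
\Delta\zeta_0-K|\nabla\zeta_0|\geq24(1-w)w-6(d+K)w^2\geq-C_K\zeta_0 .
$$
For $\varrho>R+1$, set $\zeta(x)=\zeta_0(x/\varrho-2e)$ and $\chi=e^{r/2}\zeta$. On the support, $\varrho\leq r\leq3\varrho$. Hence
\begin{align*}
e^{-r/2}(\Delta\chi+b\cdot\nabla\chi)
&=\Delta\zeta+(b+\omega)\cdot\nabla\zeta+\Big(\frac14+\frac{b\cdot\omega}2+\frac{d-1}{2r}\Big)\zeta\\
&\geq\Big(-\frac14+\frac{d-1}{6\varrho}-\frac{C_K}{\varrho^2}\Big)\zeta .
\end{align*}
It suffices to take $\varrho$ large.
\end{proof}

The number $\mu_0$ does not depend on $\theta$. In the rest of this section we choose $\theta$ and $\nu$ so that $\nu>\mu_0$.

\begin{lemma}[A contracting cone]\label{cone}
There are $s,\eta_0>0$, independent of $e$, such that $e^{-\mu_0s}\geq8e^{-\nu s}$, the function $\chi-\eta_0\psi$ is positive somewhere, and the following holds. Let $|l|\leq R$ and $b\in\mathcal B_K$, and let $z$ solve \eqref{linear} in $H_{e,l}$ with zero boundary values. If $m>0$ and $0\leq\eta\leq\eta_0$, then
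$$
z(\tau)\geq m(\chi-\eta\psi)\quad\Longrightarrow\quad
z(\tau+s)\geq\tfrac12me^{-\mu_0s}\big(\chi-\tfrac\eta2\psi\big).
$$
\end{lemma}

\begin{proof}
Fix $s$ with $e^{-\mu_0s}\geq8e^{-\nu s}$. Let $Q$ be the Dirichlet evolution operator from time $\tau$ to time $\tau+s$. Lemma \ref{slow} gives $Q\chi\geq e^{-\mu_0s}\chi$. We claim that
\begin{equation}\label{absorb}
Q\psi\leq2e^{-\nu s}\psi+K_sQ\chi
\end{equation}
for a constant $K_s$ independent of $b$, $l$ and $\tau$.

Outside a large ball, the first term suffices by Lemma \ref{lyapunov}. It also suffices at points of that ball close to $\partial H_{e,l}$. Indeed, from such points the probability of surviving for time $s$ is small, uniformly over $|b|\leq1$, while $\E\psi(X_s)^2$ is bounded. On the remaining compact set, $Q\psi$ is bounded and $Q\chi$ has a uniform positive lower bound. The latter is clear for $b=0$, and follows for $|b|\leq1$ from Girsanov's theorem and the Cauchy--Schwarz inequality. This proves \eqref{absorb}.

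Take $\eta_0\leq1/(2K_s)$ so small that $\chi-\eta_0\psi$ is positive somewhere. Then
$$
Q(\chi-\eta\psi)\geq\tfrac12Q\chi-2\eta e^{-\nu s}\psi\geq\tfrac12e^{-\mu_0s}\big(\chi-\tfrac\eta2\psi\big).
$$
By rotation invariance, the constants do not depend on $e$.
\end{proof}

\begin{theorem}\label{main}
Let $d\geq2$ and $M,\beta>0$. Let $f$ be continuous, of polynomial growth, and satisfy Assumption \ref{reflection}. Then there are $c\in\R$, $A>0$ and $a\in\R^d$, independent of $T$, such that \eqref{value}, \eqref{drift} and \eqref{turnpike} hold for every $\gamma\in(0,\mu_2-\mu_1)$. For large $T-t$, the function $V_M(t,\cdot)$ has exactly one critical point in $\R^d$.

More generally, every $g\in\mathcal X$ satisfying Assumption \ref{reflection} is homing.
\end{theorem}

\begin{proof}
The assumption is invariant under dilations, so we start with the last statement. Let $v=S_\tau g$.

\emph{Step 1: the far field.} If $|x|\geq|y|+2R$, the hyperplane bisecting $x$ and $y$ has offset $(|x|^2-|y|^2)/(2|x-y|)\geq R$. Thus any function $h$ with the reflection inequalities of Assumption \ref{reflection} satisfies
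\begin{equation}\label{shell}
h(x)\geq h(y)\qquad\text{whenever }|x|\geq|y|+2R .
\end{equation}
If $h$ is nonconstant, it follows that $h(y_0)<\liminf_{|x|\to\infty}h(x)$ for some $y_0$. After enlarging $R$, we may therefore assume that $g\not\equiv g\circ\sigma_{e,l}$ for all $e$ and all $l\geq R$.

Put $z^{e,l}=v-v\circ\sigma_{e,l}$. For $l\geq R$ and $\tau>0$, this function is positive in $H_{e,l}$. Hopf's lemma gives
\begin{equation}\label{hopf}
e\cdot\nabla v(\tau,x)>0\qquad\text{whenever }x\cdot e\geq R .
\end{equation}
For $r>R$, the angle between $\nabla v$ and $\omega$ is thus at most $\arcsin(R/r)$. So $|n-\omega|\leq2R/r$ for all $x\neq0$.

The reflections $v\circ\sigma_{e,l}$ with $|l|\leq R$, and the small translates of $v$, satisfy the reflection inequalities with radius $3R$. By Lemma \ref{basic}(b), their differences with $v$ solve \eqref{linear} with drifts in $\mathcal B_K$, where $K=6R$. We use Lemmas \ref{slow} and \ref{cone} with this $K$. Write $\tau_j=js$ and $G_j=\|\nabla v(\tau_j)\|$ for $j\geq1$. Lemma \ref{lyapunov}, applied to difference quotients, gives
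\begin{equation}\label{gradbound}
|\nabla v(\tau_{j+1})|\leq G_j(e^{-\nu s}\psi+C_0).
\end{equation}

\emph{Step 2: a nonconstant limit.} We have $z^{e,R}(s)\geq m\chi$ for some $m>0$. By Lemma \ref{slow}, $z^{e,R}(\tau_j)\geq me^{-\mu_0\tau_{j-1}}\chi$, and hence $G_j\geq C^{-1}e^{-\mu_0\tau_j}$. Consequently, for infinitely many $j$,
\begin{equation}\label{goodtimes}
G_{j+1}\geq\tfrac12e^{-\mu_0s}G_j\geq4e^{-\nu s}G_j .
\end{equation}
The functions $h_j=(v(\tau_j)-v(\tau_j,0))/G_j$ satisfy $|\nabla h_j|\leq\psi$ and $\|h_j\|\leq C$. Along a subsequence of the indices in \eqref{goodtimes}, they converge locally uniformly to some $h$. By \eqref{gradbound}, $|\nabla S_sh_j|\leq2e^{-\nu s}\psi$ outside a fixed ball. By \eqref{goodtimes}, $|\nabla S_sh_j|\geq4e^{-\nu s}\psi$ at some point of that ball. Lemma \ref{basic}(d) shows that $S_sh$, and therefore $h$, is nonconstant.

\emph{Step 3: moving the plane.} Fix $e$ and omit it from the notation. Let $I$ be the set of $l\in[-R,R]$ such that
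$$
z^l(\tau_j)\geq m(\chi-\eta_0\psi)\quad\text{on }H_l\qquad\text{for some }j\geq1\text{ and }m>0 .
$$
Then $R\in I$. Also $-R\notin I$, because $z^{-R}\leq0$ on $H_{-R}$.

If $l\in I$, Lemma \ref{cone} gives $z^l(\tau_j)\geq m_j(\chi-\eta_j\psi)$ for all large $j$, with $m_j>0$ and $\eta_j\to0$. Evaluating at a point where $\chi>\eta_0\psi$ shows that $m_j\leq CG_j$. Hence
\begin{equation}\label{negative}
z^l(\tau_j)\geq-\mathrm o(G_j)\,\psi\quad\text{on }H_l,\qquad\text{as }j\to\infty .
\end{equation}

For $l,l'\in[-R,R]$ we have $|z^l(\tau_j)-z^{l'}(\tau_j)|\leq C|l-l'|G_j\psi$ on $\R^d$. In the slab between the two planes, each of the two functions obeys this bound and $\chi$ vanishes. Together with $\eta_j\to0$, this shows that $I$ is relatively open. Let $\Lambda=\Lambda(e)<R$ be the largest element of $[-R,R]\setminus I$. The same continuity estimate extends \eqref{negative} to $l=\Lambda$. Passing to the limit,
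\begin{equation}\label{monotone}
h\geq h\circ\sigma_l\quad\text{on }H_l\qquad\text{for every }l\geq\Lambda .
\end{equation}

Suppose that $h\not\equiv h\circ\sigma_\Lambda$. By the strong maximum principle, $S_sh>(S_sh)\circ\sigma_\Lambda$ in $H_\Lambda$. So for some $m>0$ and all large $j$ in the subsequence, $z^\Lambda(\tau_{j+1})\geq mG_j\chi$ on the support of $\chi$. Elsewhere in $H_\Lambda$ we use \eqref{negative} and $G_{j+1}\leq CG_j$. We obtain $\Lambda\in I$, a contradiction. Thus $h=h\circ\sigma_{e,\Lambda(e)}$ for every $e$.

\emph{Step 4: conclusion.} Let $\bar a=(\Lambda(e_1),\dots,\Lambda(e_d))$. Then $h$ is even about $\bar a$, so it is also symmetric across the plane $x\cdot e=2\bar a\cdot e-\Lambda(e)$. If $\Lambda(e)\neq\bar a\cdot e$, this makes $h$ periodic in the direction $e$, which is impossible for a nonconstant function satisfying \eqref{shell}. Hence $\Lambda(e)=\bar a\cdot e$ for all $e$. By \eqref{monotone}, $h$ is radial and nondecreasing about $\bar a$.

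Therefore $h$ is homing, with limit constant $\bar c=\int h(\bar a+\cdot)\rho<\sup h$. Choose $y$ with $h(y)>\bar c$. By \eqref{shell}, for some $\eta>0$ and large $j$ in the subsequence, $h_j\geq\bar c+\eta$ on $\{r\geq|y|+2R\}$. Proposition \ref{open} shows that some $h_j$ is homing. Hence $g$ is homing.

Proposition \ref{meaning} now gives the three estimates. By \eqref{hopf}, $v(\tau)$ attains its minimum and has all its critical points in $\{r<R\}$. For large $\tau$ it is strictly convex there, so the critical point is unique.
\end{proof}

At leading order, then, the landscape enters the long-horizon problem only through the $d+2$ numbers $(c,A,a)$. The feedback depends only on $a$.

\begin{remark}[Location of the center]\label{location}
If $f\geq f\circ\sigma_{e,l}$ on $H_{e,l}$, the limiting profile inherits this inequality, and so $a\cdot e\leq l$. For a capped objective $\min(f_0,m)$, the center therefore lies in the closed convex hull of $\{f_0<m\}$, for all $M$ and $\beta$.
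\end{remark}

\section{Global selection and optimization meaning}\label{selection_sec}

The regime $\varepsilon=\beta/M\to0$ corresponds to the low-temperature limit of \cite{LLTT}. At scale $\varepsilon$, a nondegenerate minimum looks like a quadratic form. An anisotropic quadratic form violates Assumption \ref{reflection}, so it needs its own argument. We show that the assumption is recovered in a long-time limit.

\subsection{Quadratic objectives}

Let $\mathcal Q_d$ be the set of convex $g\in\mathcal X$ that are even in each variable and have the following property. For $i<j$, the value of $g$ does not decrease when $(x_i,x_j)$ rotates from the positive $x_i$-axis to the positive $x_j$-axis, the other coordinates being fixed. This class contains $\sum_i\lambda_ix_i^2$ for $0\leq\lambda_1\leq\dots\leq\lambda_d$. It is closed under locally uniform limits with bounded norm.

\begin{lemma}\label{flat}
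The flow $S_\tau$ preserves $\mathcal Q_d$. Let $g\in\mathcal Q_d$ depend on $x_1$, and let $v=S_\tau g$. Then $\partial_1v/x_1$ is continuous and positive for $\tau>0$. For each $\mu'>\mu_1$ there is $\varrho\geq2$ such that
$$
q(\tau)=\inf_{|x|<\varrho}\frac{\partial_1v(\tau,x)}{x_1\Theta(r)},\qquad\text{where }\ \Theta(r)=e^{kr}\Big(1-\frac{r^2}{\varrho^2}\Big)_+^2,
$$
satisfies $q(\tau+s)\geq e^{-\mu's}q(\tau)$ for all $\tau,s>0$.
\end{lemma}

\begin{proof}
Convexity and evenness are preserved by Lemma \ref{basic}. Let $\vartheta$ be the polar angle of $(x_i,x_j)$. Given evenness, the rotation property is equivalent to
$$
g(\vartheta_0+\vartheta)\geq g(\vartheta_0-\vartheta)\qquad\text{for }\vartheta_0,\vartheta\in[0,\pi/2].
$$
Equality holds for $\vartheta=0$ and $\vartheta=\pi/2$. The maximum principle in this wedge shows that the inequality is preserved.

It follows that $\partial_jv/x_j\geq\partial_1v/x_1\geq0$. Hence $n\cdot\omega\geq0$, and $n_1\leq x_1/r$ in $\{x_1>0\}$. In this half-space, $\partial_1v$ is a nonnegative strong solution of \eqref{linear} with $b=-n$. It vanishes on the boundary and is nontrivial for small $\tau$. The strong maximum principle and Hopf's lemma give the positivity of $\partial_1v/x_1$.

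Let $\chi_1=x_1\Theta$, which is $C^{1,1}$, and let $\zeta=4r/(\varrho^2-r^2)$. Then $\Theta'/\Theta=k-\zeta$ and $\zeta'=\zeta/r+\zeta^2/2$. Where $\chi_1>0$,
\begin{align*}
\frac{\Delta\chi_1-n\cdot\nabla\chi_1}{\chi_1}
&\geq\frac{\Theta''}\Theta+\frac{d+1}r\frac{\Theta'}\Theta-\frac1r-\Big(\frac{\Theta'}\Theta\Big)_+\\
&=-\mu_1+\Big[\min(\zeta,k)-2k\zeta+\frac{\zeta^2}2\Big]-(d+2)\frac\zeta r .
\end{align*}
The bracket is at least $c_d\zeta$, where $c_d=\min(1-2k,\sqrt{2k}-2k)>0$. It absorbs the last term when $r\geq(d+2)/c_d$. For smaller $r$, that term is $\mathrm O(\varrho^{-2})$. So $e^{-\mu'\tau}\chi_1$ is a subsolution for large $\varrho$, and comparison gives the claim.
\end{proof}

\begin{proposition}\label{quadratic}
Let $d\geq2$. If $g\in\mathcal Q_d$ depends on $x_1$, then $g$ is homing with center $0$. In particular, every positive definite quadratic form is homing with center $0$.
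\end{proposition}

\begin{proof}
We prove the proposition by induction on $d$, together with the following statement:
\begin{itemize}
\item[$(\mathrm I_d)$] for every $g\in\mathcal Q_d$, the function $S_\tau g$ converges locally uniformly to a constant at the rate $\mathrm O(e^{-\tau d/(d+1)^2})$.
\end{itemize}
Lemmas \ref{basic} and \ref{radial} also hold in dimension one, where $-L$ has spectral gap $\frac14$ by the Poincar\'e inequality for the two-sided exponential law \cite{BL}. This gives $(\mathrm I_1)$. Since $d/(d+1)^2$ decreases with $d$, statement $(\mathrm I_d)$ follows from $(\mathrm I_{d-1})$ and the proposition in dimension $d$.

Assume $(\mathrm I_{d-1})$. Fix $\mu_1<\mu'<\mu''<\min(\nu,(d-1)/d^2)$, and take $q$ from Lemma \ref{flat}. Put $N(\tau)=\|v(\tau)-v(\tau,0)\|$. The minimum value $v(\tau,0)$ is nondecreasing in $\tau$. Lemmas \ref{radial} and \ref{lyapunov} give
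\begin{equation}\label{Nbound}
0\leq v(\tau+s)-v(\tau+s,0)\leq v(\tau+s)-v(\tau,0)\leq N(\tau)(e^{-\nu s}\psi+C_0).
\end{equation}
In particular $N(\tau+s)\leq CN(\tau)$. Integration along the $x_1$-axis gives $q\leq CN$.

\emph{Step 1: the anisotropy stays bounded.} We show that $\varkappa=q/N$ is bounded away from zero on $[1,\infty)$. Over a bounded time interval, $\varkappa$ can decrease only by a bounded factor. It is therefore enough to find $j$ with this property: whenever $\tau\geq1$ and $\varkappa(\tau)\leq1/j$, there is $s\in[1,j]$ with $\varkappa(\tau+s)\geq\varkappa(\tau)$.

Suppose that the property fails for every $j$, at a time $\tau_j$. The convex functions $h_j=(v(\tau_j)-v(\tau_j,0))/N(\tau_j)$ have norm one, so a subsequence converges locally uniformly to some $h\in\mathcal Q_d$.

If $h$ depends on $x_1$, Lemmas \ref{flat} and \ref{basic}(d) bound $\varkappa(\tau_j+1)$ away from zero. This contradicts $\varkappa(\tau_j+1)<\varkappa(\tau_j)\leq1/j$.

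Otherwise $(\mathrm I_{d-1})$ applies to $h$. There is then a constant $c_h$ with $|S_sh-c_h|\leq Ce^{-\mu''s}$ on $\{r\leq D\}$. As $S_sh$ is a subsolution for $L$, comparison outside this ball gives $\|S_sh-S_sh(0)\|\leq Ce^{-\mu''s}$. Using \eqref{Nbound} far away and Lemma \ref{basic}(d) on balls, we find
$$
\limsup_j\frac{N(\tau_j+s)}{N(\tau_j)}\leq\max(Ce^{-\mu''s},2e^{-\nu s})<e^{-\mu's}
$$
for a large fixed $s$. Lemma \ref{flat} gives $\varkappa(\tau_j+s)>\varkappa(\tau_j)$ for large $j$, again a contradiction.

\emph{Step 2: an entire limit.} By \eqref{Nbound}, $v(\tau,0)$ has a finite limit $c$, and $m(\tau)=c-v(\tau,0)\leq CN(\tau)$. Convexity gives $-m'(\tau)=\Delta v(\tau,0)\geq q(\tau)$, and so $m(\tau)\geq\int_\tau^\infty q\geq q(\tau)/\mu'$. By Step 1, the quantities $m$, $q$ and $N$ are comparable for $\tau\geq1$. Also
$$
v(\tau,x)\geq v(\tau,re_1)\geq v(\tau,0)+(r-1)\Theta(1)q(\tau),
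$$
by the rotation property and convexity. Hence there is $\kappa>0$ such that, for $\tau\geq1$ and $s\geq0$,
\begin{equation}\label{twosided}
C^{-1}e^{-\mu's}\leq\frac{m(\tau+s)}{m(\tau)}\leq e^{-\kappa s},
\qquad
C^{-1}r-C\leq\frac{v(\tau)-c}{m(\tau)}\leq C\psi .
\end{equation}
By convexity and a diagonal argument, $(v(\tau_j+\tau)-c)/m(\tau_j)$ converges along some sequence $\tau_j\to\infty$. The limit $W$ solves the equation in \eqref{hjb} for all $\tau\in\R$ and is convex in $x$. The bounds \eqref{twosided} hold on $\R$ with $W$ in place of $v-c$ and $\bar m(\tau)=-W(\tau,0)$ in place of $m$.

\emph{Step 3: distant level sets of $W$ are nearly round.} Enlarge $D$ so that $W\geq\bar m$ for $r\geq D$. Let $\mathsf T$ be the time at which $Y$ hits $\{r\leq D\}$, and set
$$
U(\tau,r)=\E\big[\bar m(\tau-\mathsf T)\,\big|\,|Y_0|=r\big].
$$
We claim that $U\leq W\leq C_2U$ for $r\geq D$.

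Since $W$ is a subsolution for $L$, optional stopping at $\mathsf T\wedge s$ and Lemma \ref{lyapunov} give
$$
W(\tau)\leq C_2U(\tau)+C\bar m(\tau-s)e^{-\nu s}\psi .
$$
The last term vanishes as $s\to\infty$, because $\mu'<\nu$.

For the lower bound, consider $\E\,\bar m(\max(\tau-\mathsf T,\tau_0))$ for $\tau\geq\tau_0$. It solves the linear equation for $L$ in $\{r>D\}$. It is nondecreasing in $r$, because $\bar m$ decreases and $\mathsf T$ is stochastically increasing in $r$. So it solves the nonlinear equation there too. It lies below $W$ for $\tau=\tau_0$ and for $r=D$, hence everywhere. Letting $\tau_0\to-\infty$ proves the claim.

Starting from radius $r+K$, the time $\mathsf T$ is the sum of the time $\mathsf T'$ needed to reach radius $r$ and an independent hitting time from radius $r$. The radial drift is at least $-1$, so $\E\mathsf T'\geq K$. By \eqref{twosided} and Jensen's inequality, $U(\tau,r+K)\geq e^{\kappa K}U(\tau,r)$.

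Choose $K$ with $e^{\kappa K}\geq C_2$. Then $W(\tau,y)\leq W(\tau,x)$ whenever $|y|=|x|-K\geq D$. Let $n$ be the direction of $\nabla W(\tau,x)$, and take $y=(|x|-K)n$. Convexity gives $n\cdot(y-x)\leq0$, that is,
$$
n\cdot\omega\geq1-K/r\qquad\text{for }r\geq D+K .
$$

\emph{Step 4: the reflection inequality.} By Step 3 and Lemma \ref{lyapunov}, there is $R$ such that $\Delta\psi-n\cdot\nabla\psi\leq-\nu\psi$ for $r\geq R$. Let $l\geq R$ and $z=W-W\circ\sigma_{e,l}$. Then $\partial_\tau z\geq\Delta z-n\cdot\nabla z$. Comparison in $H_{e,l}$ on the time interval $[-s,0]$ gives
$$
z(0)\geq-C_l\,\bar m(-s)e^{-\nu s}\psi\longrightarrow0\qquad\text{as }s\to\infty .
$$
Thus $W(0)$, which is coercive, satisfies Assumption \ref{reflection}. It is homing by Theorem \ref{main}. By \eqref{twosided}, Proposition \ref{open} applies to the sequence $(v(\tau_j)-c)/m(\tau_j)$. Hence $g$ is homing. Its center is $0$ because $g$ is even.
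\end{proof}

For a positive definite matrix $H$, let $\Gamma(H)$ be the limit constant $c$ of the datum $\frac12y^\top Hy$. The covariance of $\rho$ is $(d+1)I_d$, so Lemma \ref{radial} gives
$$
\frac{d(d+1)}2\lambda_{\min}(H)\leq\Gamma(H)\leq\frac{d+1}2\operatorname{tr}H .
$$
The two bounds coincide when $H$ is a multiple of the identity.

\subsection{Nondegenerate global minimizer}

\begin{assumption}\label{nondegenerate}
The function $f$ has a unique global minimizer $x^*$, and $\liminf_{|x|\to\infty}f(x)>f_*$. It is $C^2$ near $x^*$, and $H_*=D^2f(x^*)$ is positive definite.
\end{assumption}

Nothing is assumed about the other local minima of $f$.

\begin{theorem}\label{selection}
Let $d\geq2$. Let $f$ be continuous, of polynomial growth, and satisfy Assumption \ref{nondegenerate}. There is $\varepsilon_0>0$ such that all conclusions of Proposition \ref{meaning} hold whenever $\varepsilon=\beta/M\leq\varepsilon_0$. As $\varepsilon\to0$,
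$$
a=x^*+\mathrm o(\varepsilon),\qquad c=f_*+\big(\Gamma(H_*)+\mathrm o(1)\big)\varepsilon^2 .
$$
For fixed $\beta$ and $T$, as $M\to\infty$,
$$
\frac{M^2}{\beta^2}\big(V_M(t,x)-f_*\big)\to\Gamma(H_*),
\qquad
\frac{\mathbf u_M^*(t,x)}M\to-\frac{x-x^*}{|x-x^*|}.
$$
The first limit is locally uniform on $[0,T)\times\R^d$, and the second on $[0,T)\times(\R^d\setminus\{x^*\})$.
\end{theorem}

\begin{proof}
Let $g_\varepsilon(y)=\varepsilon^{-2}(f(x^*+\varepsilon y)-f_*)$. As $\varepsilon\to0$, it converges locally uniformly to $\frac12y^\top H_*y$. By Proposition \ref{quadratic}, this limit is homing with constant $\Gamma(H_*)$ and center $0$. For some $N\geq2$ and all $\varepsilon\leq1$,
$$
C^{-1}\min(|y|^2,\varepsilon^{-2})\leq g_\varepsilon(y)\leq C(|y|^2+|y|^N).
$$
Hence Proposition \ref{open} applies along every sequence $\varepsilon\to0$. This proves the first two assertions.

It also shows that $A/\varepsilon^2$ has a positive limit and that, for a fixed $\gamma$, the constant in \eqref{value} and \eqref{drift} stays bounded as $\varepsilon\to0$. On the compact sets in the statement, $\tau$ is of order $M^2$ while $|y|=\mathrm O(M)$. The two limits follow from these estimates.
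\end{proof}

Theorem \ref{selection} is the speed-limited counterpart of the global selection theorem of \cite{LLTT}. It is also a sharp lower bound. For fixed $\beta$ and $T$, no dynamics with drift bounded by $M$ can reach an expected optimality gap below $(\Gamma(H_*)+\mathrm o(1))\beta^2/M^2$ as $M\to\infty$, even with full knowledge of $f$.

\section{Conclusion and further comments}\label{comments_sec}

Under the hypotheses of Theorem \ref{main} or Theorem \ref{selection}, the speed-limited optimizer works in two phases. For most of a long horizon it holds the particle around one point, at full speed. It responds to the detailed shape of $f$ only in a terminal layer whose length does not grow with the horizon.

\medskip
\paragraph{\bf General objectives at finite speed.}
We expect every continuous coercive objective of polynomial growth to be homing for all $M$ and $\beta$, but we have not proved it. Every cap of such an objective is homing, and the property is open. What is missing is a bound, uniform in the level of the cap, on the time needed to enter the neighborhood of Lemma \ref{local}. Our compactness arguments do not estimate this time.

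\medskip
\paragraph{\bf Several global minimizers.}
Theorem \ref{main} does not require a unique minimizer, and it still produces a single center. If $f$ is even, then $a=0$, even when the origin is a local maximum between two wells. The optimizer waits between the wells and chooses late. Kappen \cite{Kappen} described such a delayed choice for a quadratic control cost.

\medskip
\paragraph{\bf Other local shapes.}
The proof of Theorem \ref{selection} applies to other rescalings with a homing limit. For the standard Ackley function, the benchmark pictured in \cite{LLTT}, we have $\varepsilon^{-1}f(\varepsilon y)\to4|y|/\sqrt d$ and $C^{-1}\min(|x|,1)\leq f(x)\leq C|x|$. The limit is radial, so Proposition \ref{open} gives homing for small $\varepsilon$, with $a=\mathrm o(\varepsilon)$.

\medskip
\paragraph{\bf Dimension one.}
For $d=1$ the Coulomb term disappears, and $\mu_1=\mu_2=\frac14$ is the edge of the continuous spectrum. Both gaps used above close, and we make no claim about the asymptotics in that case.

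\medskip
\paragraph{\bf Computation.}
The rate $\mu_1M^2/\beta$ involves no barrier height because the optimal feedback uses all of $f$. The theorems describe that feedback. They do not bound the cost of computing its center from evaluations of $f$.

\end{document}
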